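# Solving Smooth Loss Minimization using Recursive Sketched Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that $\ell_2$-regularized empirical risk minimization, with linear predictors and arbitrary smooth convex losses, can be solved to high accuracy in time almost linear in
$$nd+k^3+\Big(\sum_{j>k}(\lambda_j/\lambda)^{1/4}\Big)^2,$$
for every $k$. Here the $\lambda_j$ are the eigenvalues of the empirical correlation matrix and $\lambda$ is the regularization parameter. The $k$ leading eigenvalues enter only through logarithms. For dense data this matches the best known bound for ridge regression, except that $k^3$ replaces $k^\omega$.

## 1 Introduction

We study the problem
$$\min_{w\in\mathbb R^d}\Big\{L(w)=\frac1n\sum_{i=1}^n \ell_i(w^\top x_i)+\frac\lambda2\|w\|^2\Big\},\tag{1}$$
where each $\ell_i$ is convex with a $1$-Lipschitz derivative. Examples include ridge, logistic and Huber regression, and the squared-hinge SVM. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C=\frac1n\sum_i x_ix_i^\top$. Accelerated variance-reduced methods solve (1) in time $\tilde O(nd+d\sqrt{n\operatorname{tr}(C)/\lambda})$ [2, 10, 15].

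A few directions often account for most of the trace. Gonen, Orabona and Shalev-Shwartz [11] exploited this for the squared loss. After $\tilde O(ndk)$ preprocessing, their preconditioner replaces $\operatorname{tr}(C)$ by $k\lambda_k+\sum_{j>k}\lambda_j$. Later work removed the $ndk$ term and sharpened the dependence on the tail [7, 8].

The authors of [11] also asked whether such gains extend beyond quadratics. The obstacle is that the Hessian now changes with $w$. The curvature of a loss can vanish or jump, so no fixed preconditioner need approximate the Hessian. Using a ridge solver inside Newton's method multiplies its cost by the number of Newton steps, which can be large.

We answer the question for all smooth convex losses, at the level of the later and stronger ridge bounds. The guarantee is global. The losses need not be strongly convex, self-concordant or twice differentiable.

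## 2 Main Result

We count exact arithmetic operations. Evaluating $\ell_i'$ or an elementary function, and drawing a standard random variable, have unit cost.

**Theorem 1.** *Fix $\delta>0$. There is a randomized algorithm with the following guarantee. For any $k\ge0$, let*
$$T=nd+k^3+\Big(\sum_{j>k}(\lambda_j/\lambda)^{1/4}\Big)^2 .\tag{2}$$
*With probability at least $9/10$, the algorithm returns $\hat w$ with $L(\hat w)-\min L\le\epsilon\,(L(0)-\min L)$ in time*
$$T^{1+\delta}\,\log^{O_\delta(1)}\big(2T(1+\operatorname{tr}(C)/\lambda)/\epsilon\big).$$
*It needs to know neither $k$ nor the spectrum.*

By Hölder's inequality,
$$T\le nd+k^3+\min\{n,d\}^{3/2}\Big(\sum_{j>k}\lambda_j/\lambda\Big)^{1/2}.$$
Up to the factor $T^\delta$, the bound is therefore never worse than that of accelerated SVRG, or than that of [11] for the squared loss. If $\lambda_{k+1}=O(\lambda)$, the runtime is almost linear in $nd+k^3$.

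### 2.1 Main challenges and perspective

The proof has to overcome three difficulties.

- **The curvature is irregular.** We enclose the relevant part of the graph of each $\ell_i'$ in a box. We shrink the boxes in logarithmically many phases, each of which minimizes a surrogate with slowly varying curvature.
- **An accelerated method takes many steps.** We cannot read all the examples in each step. We arrange the steps as a recursion in which the *sum* of the initial potentials on each level is bounded. As a result, the curvatures of the examples change substantially only about $n$ times in total.
- **Even $O(d)$ time per sampled example is too much.** Deeper levels use smaller column sketches, and the analysis must tolerate predictions that do not come exactly from the current weight vector.

The result has limits. We obtain $k^3$ and $nd$ where the ridge solver of [8] has $k^\omega$ and $\operatorname{nnz}+d^2$. The hidden factors are large, and we make no claim about practical performance.

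### 2.2 Bias-complexity tradeoff

Given an almost linear time budget, the bound for accelerated SVRG requires $\lambda$ to be at least about $\operatorname{tr}(C)/n$. Theorem 1 allows
$$\lambda=\frac{\big(\sum_{j>k}\lambda_j^{1/4}\big)^4}{(nd)^2},\qquad k=(nd)^{1/3}.$$
For example, let $n=d$ and $\lambda_j=j^{-\alpha}$ with $1<\alpha\le4$. Then $\lambda$ can be lowered from $1/n$ all the way to $\lambda_d=n^{-\alpha}$. For $\alpha=2$ and $\lambda=n^{-2}$, the three bounds are $n^{5/2}$ for accelerated SVRG, $n^{7/3}$ for [11] (squared loss only), and $n^{2+O(\delta)}$ for Theorem 1.

## 3 Related Work

**Ridge regression.** The method of [11] was refined in [18]. Multi-level sketched preconditioners appear in [7]. Dereziński and Sidford [8] solve least squares in time $\tilde O(\operatorname{nnz}+d^2\bar\kappa_{k,p}+k^\omega)$ for any $p>1/2$. Here $\bar\kappa_{k,p}$ is the $p$-th power mean of the singular value ratios $\sigma_j/\sigma_d$ over $j>k$. The last term of (2) corresponds to the endpoint $p=1/2$. Our Lemma 1 is a version of their construction.

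**General losses.** Agarwal et al. [1] improve accelerated SVRG when $1/M\le\ell_i''\le M$, with polynomial dependence on $M$, and leave broader classes open. PROMISE [9] obtains rates independent of the condition number near the optimum. Liu et al. [17] treat $k$ leading directions by an interior point method. They pay $ndk$ to find these directions and $nd$ for each accelerated step. The lower bound of [21] concerns oracle access to a general finite sum, and does not restrict algorithms that use the data matrix.

**Interior point methods.** These solve loss minimization in about $n^\omega$ time [14] or in $\tilde O(nd+d^6\sqrt n)$ time [16]. They solve linear programs in $\tilde O(nd+d^{2.5})$ time [3]. These bounds do not improve when the spectrum decays.

**Borrowed techniques.** Centering by Lewis weights is due to Lee and Sidford [13], and the fixed-point iteration for these weights to Cohen and Peng [6]. Detecting and sampling large changes with sketches comes from [3, 4]. Our basic step is an accelerated proximal step [10, 15], in the primal-dual form of [12].

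## 4 Preliminaries

### 4.1 Additional notation and definitions

Let $A$ have rows $a_i=x_i/\sqrt{n\lambda}$, and put $\phi_i(t)=\ell_i(\sqrt{n\lambda}\,t)/(n\lambda)$. Then $\phi_i'$ is nondecreasing and $1$-Lipschitz, and
$$P(w):=L(w)/\lambda=\sum_i\phi_i(a_i^\top w)+\tfrac12\|w\|^2 .$$
Denote the minimizer by $w^\star$. Assume for now that $T$ is known. Fix a large integer $q=O(1/\delta)$ and set
$$\bar k=T^{1/3},\quad B=\bar k^{1/q},\quad\beta=1/B,\quad\gamma=\beta^3,\quad \bar l=q+6,\quad\rho_l=\min\{B^{2l},\bar k^2\}.$$

Let $\Lambda$ be a sufficiently large multiple of the logarithm in Theorem 1. The symbols $\lesssim$, $\asymp$ and $\tilde O$ hide factors $\Lambda^{O_q(1)}$. We only use $T$ as an upper bound on (2). After multiplying it by a power of $\Lambda$, we may therefore assume that $B^{1/10}$ exceeds every hidden factor. Exponents in $B^{O(1)}$ are absolute constants, so it suffices to prove a runtime of $B^{O(1)}T$.

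Write $d_\rho(X)=\operatorname{tr}\big(X^\top X(X^\top X+\rho I)^{-1}\big)$ and
$$N(\rho)=\max\{\bar k,\sqrt T\rho^{-1/4}\}.$$
Since $x/(1+x)\le x^{1/4}$, we have $d_\rho(A)\le2N(\rho)$. Call $X$ *tame* if $d_\rho(X)\lesssim N(\rho)$ for all $\rho\ge\beta^6$.

### 4.2 Sketching and sampling

**Theorem 2 ([5], with the sparse embeddings of [19]).** *For $N\ge1$ and $\varepsilon\in(0,1)$ there is a random matrix $S$ with $\tilde O(N/\varepsilon^2)$ rows, $\tilde O(1/\varepsilon)$ nonzeros per column and $\mathbb E S^\top S=I$, such that for each fixed $X$, with probability $1-e^{-\Lambda}$,*
$$\|X^\top S^\top SX-X^\top X\|\le\varepsilon\big(\|X\|^2+\|X\|_F^2/N\big).$$

We take $S=I$ whenever the sketch would not reduce the dimension. Applying Theorem 2 to $X(X^\top X+\rho I)^{-1/2}$ shows that, for tame $X$, a sketch with $\tilde O(N(\rho)/\varepsilon^2)$ rows preserves $X^\top X+\rho I$ within a factor $1\pm\varepsilon$.

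Scaling rows down preserves tameness. So does sketching on either side, with probability $1-\Lambda^{-c}$ for any desired constant $c$. Indeed, $d_\rho$ is concave in either Gram matrix, so we can apply Jensen's and Markov's inequalities at dyadic values of $\rho$. We draw $\tilde O(1)$ sketches in total, nested $O(q)$ deep, and assume that all of them succeed.

The next two lemmas are proved in the appendix.

**Lemma 1 (Ridge systems).** *Let $X$ be tame, with $\operatorname{size}(X)\le nd$ entries, and let $\rho\ge\beta^6$. After $B^{O(1)}T$ preprocessing, each system in $X^\top X+\rho I$ can be solved to relative error $e^{-\Lambda^2}$ in time $B^{O(1)}(\operatorname{size}(X)+N(\rho)^2)$.*

This error is far below every tolerance in the analysis, so we treat these solves as exact.

**Lemma 2 (Sampling).** *Let $X\in\mathbb R^{n\times m}$ and $\bar\omega,r\in\mathbb R^n_{\geq0}$. After $\tilde O(nm)$ preprocessing, the following operations are supported, with high probability over $T^{O(1)}$ adaptively chosen operations.*

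- *Change one row of $X$ or one weight $\bar\omega_i$, in time $\tilde O(m)$.*
- *Given $w$ and $a\ge0$, output each $i$ independently with probability $1-e^{-p_i}$, where the rate is $p_i=\bar\omega_i((Xw)_i^2+ar_i^2)$. The expected time is $\tilde O(m(1+\sum_i\min\{1,p_i\}))$.*

## 5 Recursive Sketched Preconditioning

### 5.1 Sketching the columns

**Lemma 3.** *In time $B^{O(1)}T$ we can compute tame matrices $A_0=A$ and $A_{l+1}=A_lS_l^\top$ for $l<\bar l$. For $l\ge1$, the matrix $A_l$ has $d_l\le\min\{d,B^{O(1)}\sqrt T B^{-l/2}\}$ columns.*

*Given a diagonal matrix $0\preceq\Xi\preceq\bar k^{-2}I$, in the same time we can prepare matrices $M_l$ within a factor $1\pm\gamma$ of $I+A_l^\top\Xi A_l$. Let $Y_l$ be $\mathbb R^{d_l}$ with the inner product of $M_l$, and let $\mathcal A_l=B^{-l}A_l:Y_l\to\mathbb R^n$. There are maps $U_l=[U^1,U^2]:Y_{l+1}\oplus\mathbb R^{d_l}\to Y_l$ with*
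$$\|U_lU_l^*-I\|\lesssim\gamma,\qquad \beta\mathcal A_lU_l=[\mathcal A_{l+1},0]+\mathcal E_l,\qquad\|\mathcal E_l\|\lesssim\gamma.\tag{3}$$
*The maps $M_l^{-1}$, $U^1$, $U^{1*}$ and $U^2U^{2*}$ can be applied in time $B^{O(1)}T/B^l$.*

*Proof.* Put $\rho=\gamma^2\rho_l$. Let $G$ be the Gram matrix of a row sketch of $A_l$ that preserves $A_l^\top A_l+\rho I$ within a factor $2$. Let $\Pi=G(G+\rho I)^{-1}$. Then $\|\Pi\|_F^2\lesssim N(\rho)$, and
$$(I-\Pi)^2\preceq I-\Pi^2\preceq4\rho(A_l^\top A_l+\rho I)^{-1}.$$
Hence $A_l(I-\Pi)$ and $A_l(I-\Pi^2)^{1/2}$ have squared spectral norm at most $4\rho$ and squared Frobenius norm $\tilde O(\rho N(\rho))$.

Draw $S_l$ from Theorem 2 with parameters $N(\rho)$ and $\gamma$, and set $U=U_l=[\Pi S_l^\top,(I-\Pi^2)^{1/2}]$. In Euclidean norms,
$$\|UU^\top-I\|\lesssim\gamma,\qquad\|A_lU-[A_{l+1},0]\|\lesssim\gamma\sqrt{\rho_l}.$$
This proves the bound on $\mathcal E_l$.

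Form $M_l$ from a row sketch of $\Xi^{1/2}A_l$, and write $X=A_l^\top\Xi A_l$. Since $\rho_l\Xi\preceq I$, the last display shows that $M_{l+1}\oplus I$ is within $1\pm\tilde O(\gamma)$ of $I+U^\top XU$. The identity
$$U(I+U^\top XU)^{-1}U^\top=((UU^\top)^{-1}+X)^{-1}$$
now gives the first bound in (3). The costs follow from Lemma 1. $\square$

### 5.2 States and scales

A *state* consists of a point $x\in\mathbb R^d$, centers $b\in\mathbb R^n$, and positive widths $r_i$ and heights $h_i$. Define
$$u^\star=w^\star-x,\qquad z=Aw^\star-b,\qquad\psi_i(t)=\phi_i'(b_i+t)-\phi_i'(b_i),$$
$$\Gamma_i=(r_i+|z_i|)(h_i+|\psi_i(z_i)|).$$

We fix three parameters in this order: a small absolute constant $\eta$, a large constant $K=K(q)$, and a sufficiently small $\nu=\Lambda^{-O_q(1)}$.

Consider the pairs $(\mu,\rho)=(1,\rho_l)$ for $0\le l\le q$, and the pair $(\bar k,\bar k^2)$. For each pair, define *scales* $\tau_i$ and weights $\pi_i=\min\{1,\mu h_i/\tau_i\}$ by
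$$\tau_i^2=\max\Big\{\frac{\nu^2}n,\ \frac{\nu\mu}{N(\rho)}\sum_{l=0}^{\bar l}a_{l,i}^\top H_l^{-1}a_{l,i}\Big\},\qquad H_l=A_l^\top\operatorname{diag}(\pi)A_l+\rho I,\tag{4}$$
where $a_{l,i}$ is row $i$ of $A_l$. A state is *valid* if:

- **(S1)** $\psi_i(r_i)-\psi_i(-r_i)\le h_i\le8r_i$ and $r_ih_i\ge\eta/n$ for all $i$.
- **(S2)** $\|u^\star\|_2^2+\sum_i\Gamma_i\le1$ and $\|Ax-b\|\le\beta$.
- **(S3)** $\tau_i\le B(r_i+\mu h_i)$ for every pair and every $i$.

**Lemma 4.** *Equation (4) has a unique solution. It can be approximated within an absolute constant factor in time $B^{O(1)}T$. Moreover:*

1. *If $h$ is replaced by $h'\ge ch$ with $c\le1$, each scale grows by a factor of at most $1/c$.*
2. *Under (S1), the rows with $\tau_i>r_i+\mu h_i$ satisfy $\sum r_ih_i\lesssim\nu$.*
3. *Under (S1) and (S2), let $\Xi=\nu^2\bar k^{-2}\operatorname{diag}(\pi)$ for the pair $(\bar k,\bar k^2)$. Then $\|\Xi^{1/2}Au^\star\|^2=O(\nu)$.*

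*Proof.* Changing $\tau$ by factors of at most $a$ changes the right side of (4) by factors of at most $a$. So the induced map on $\log\tau$ is a $\frac12$-contraction in the sup norm. We iterate it $O(\Lambda)$ times. In each iteration, we estimate the quadratic forms by Gaussian projections and $\tilde O(1)$ ridge solves, as in [20].

For (1), let $a=\max\{1,\max_i\tau_i'/\tau_i\}$. Then $\pi'\ge(c/a)\pi$, so $a^2\le a/c$.

For (2), such rows are above the floor in (4) and have $\pi_i=\mu h_i/\tau_i$. Thus $r_ih_i\le\pi_i\tau_i^2/\mu$. Now sum (4) and use tameness.

For (3), equation (4) gives $|a_i^\top u^\star|\le\tau_i\|u^\star\|_{H_0}/\sqrt\nu$. Also $\sum_ih_i|a_i^\top u^\star|\le4$ by (S1) and (S2). Hence $\|u^\star\|_{H_0}^2\le4\bar k\|u^\star\|_{H_0}/\sqrt\nu+\bar k^2$, so $\|u^\star\|_{H_0}^2=O(\bar k^2/\nu)$. $\square$

### 5.3 A regular surrogate

Call $f_i$ *regular* if $f_i(0)=f_i'(0)=0$ and $\omega_i:=f_i''$ has the following properties. It is continuous, it is constant on each half-line $|t|\ge2T^2r_i$, and
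$$\omega_i\lesssim1,\qquad\omega_i(t)\asymp\frac{h_i+|f_i'(t)|}{r_i+|t|},\qquad|(\log\omega_i)'(t)|\lesssim\frac1{r_i+|t|}.$$

**Lemma 5.** *Suppose that the state is valid and $\log(r_i/h_i)\lesssim1$. Let $0<\theta_i\le Kr_ih_i$. In time $\tilde O(1)$ per row we can construct a regular $f_i$ and a number $m_i$ with the following properties. Put*
$$I_i(t)=f_i(t)+(m_i-\psi_i(z_i))t,\qquad\tilde z=(1-\sqrt\eta)z .$$

1. *$I_i(\tilde z_i)\lesssim\Gamma_i$ and $-\inf I_i\lesssim\Gamma_i$.*
2. *Given $|t|\le T^2r_i$, in time $\tilde O(1)$ we can find $r'\ge\eta r_i/2$ and $h'\ge\eta h_i/4$ such that $r'h'\ge\theta_i/2$, $\ \psi_i(t+r')-\psi_i(t-r')\le h'\le8r'$, and*
$$(r'+|t-z_i|)(h'+|\psi_i(t)-\psi_i(z_i)|)\le16\,I_i'(t)(t-\tilde z_i)+O(\theta_i+\sqrt\eta\,\Gamma_i).\tag{5}$$

*The constant in (5) is absolute.*

The proof is in the appendix. The sum of the first terms on the right of (5) will be controlled by first-order optimality for the surrogate problem.

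Let $f(t)=\sum_if_i(t_i)$. Let $F$ be any separable function with $F_i''/\omega_i\in[\frac12,2]$, and let $D(s,t)=F(s)-F(t)-\langle\nabla F(t),s-t\rangle$. Define a metric and three auxiliary quantities by
$$\operatorname{dist}(s,t)^2=\sum_i\Big(\int_{t_i}^{s_i}\sqrt{\omega_i}\Big)^2,\qquad E_t(\Delta)=\sum_i\omega_i(t_i)\min\{|\Delta_i|,r_i+|t_i|\}^2,$$
$$G(t)=\sum_i\omega_i(t_i)(r_i+|t_i|)^2,\qquad W_t(\Delta)=\sum_i\omega_i(t_i)(r_i+|t_i|)|\Delta_i|.$$

**Lemma 6.**

1. *In each coordinate, $D_i(s,t)\gtrsim\omega_i(t)|s-t|\min\{|s-t|,r_i+|t|\}$.*
2. *$E_t(s-t)\lesssim\operatorname{dist}(s,t)^2\lesssim D(s,t)$.*
3. *$f(t)\lesssim G(t)\lesssim1+\operatorname{dist}(t,0)^2$.*
4. *$\|\nabla F(s)-\nabla F(t)\|^2\lesssim D(s,t)$ and $D(s+\xi,t)\lesssim D(s,t)+\|\xi\|^2$.*
5. *If $G(t)\lesssim1$, then $W_t(s-t)\lesssim\operatorname{dist}(s,t)+D(s,t)$ and $W_t(\xi)\lesssim\|\xi\|$.*

*Proof.* The function $\omega_i$ changes by at most a factor $2$ within distance $(r_i+|t|)/\tilde O(1)$ of $t$. Integrating over this neighborhood gives (1) and the first inequality of (2).

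The line splits into $\tilde O(1)$ intervals on which $\omega_i$ varies by at most a factor $2$. Suppose the segment from $t$ to $s$ meets one of them in length $a$, with weight about $\omega$. This part contributes $O(a\sqrt\omega)$ to the distance and $\Omega(a^2\omega)$ to $D_i$. Cauchy–Schwarz completes (2).

For (3), use $f_i(t)\le tf_i'(t)$ and $\omega_i(t)(r_i+|t|)^2\lesssim r_ih_i+\omega_i(t)t^2$, together with (2) and $\sum_i r_ih_i\le1$. Part (4) follows from $F_i''\lesssim1$. For the first bound in (5), use (1) on coordinates with $|s_i-t_i|\ge r_i+|t_i|$, and Cauchy–Schwarz on the rest. The second bound is Cauchy–Schwarz. $\square$

### 5.4 The recursive solver

Fix a valid state, regular $f_i$, and $\Xi$ from Lemma 4. Norms and adjoints on $Y_l$ refer to $M_l$. A *problem at level $l$* is a tuple $(F,t_0,c,g)$. With $\mathcal A=\mathcal A_l$, it asks us to minimize
$$D(c+\mathcal Ay,\,t_0)+\langle g,y\rangle+\tfrac12\|y\|^2\qquad(y\in Y_l).$$
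Its solution $y^*$ and the vector $t^*=c+\mathcal Ay^*$ satisfy
$$\mathcal A^*(\nabla F(t^*)-\nabla F(t_0))+g+y^*=0.\tag{6}$$
At level $0$ we have $F=f$ and $t_0=0$.

**Representation.** Vectors in $\mathbb R^n$ are stored implicitly. We keep reference positions $\bar t_i$, and write $\bar\omega_i=\omega_i(\bar t_i)$ and $\bar r_i=r_i+|\bar t_i|$. For each level $m\ge1$ we keep an editable vector $v^m\in\mathbb R^n$, initially zero, and the structure of Lemma 2 for the matrix $[A_m,v^m]$. A *piece of level $m$* is a vector $A_mw+av^m$, stored as $(w,a)$.

A call at level $l\ge1$ satisfies two invariants.

- **(B1)** $|\bar t_i-t_{0,i}|\lesssim\gamma\bar r_i$ and $F_i''=(1\pm\tilde O(\gamma))\omega_i$. Moreover, $F_i''=\bar\omega_i$ within distance $\bar l\gamma\bar r_i$ of $t_{0,i}$.
- **(B2)** $c-t_0=v^l+\sum_{1\le m<l}\kappa^m$, where $\kappa^m$ is a piece of level $m$ with $|\kappa_i^m|\le\gamma\bar r_i$.

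The iterates have the form
$$t_j=c+(1-\beta)^j(t_0-c)+A_lw_j .$$
So each of the vectors $t-t_0$ and $c'-t$ below is a multiple of $\sum_m\kappa^m$ plus a piece of level $l$. We call that piece its *own part*.

**Algorithm 1:** $\mathrm{Solve}(l,F,t_0,c,g,\varphi)$

If $l=\bar l$, return $(\hat t,\hat y)=(c-\mathcal Ag,-g)$. Otherwise let $y_0=0$ and $J=\lceil\Lambda B\rceil$. For $j=0,\dots,J-1$, with $(t,y)=(t_j,y_j)$:

1. Put $c'=(1-\beta)t+\beta(c+\mathcal Ay)$.
2. Find the set $\mathcal H$ of rows where the own part of $t-t_0$ or of $c'-t$ exceeds $\gamma\bar r_i$ in absolute value. At level $0$, take $\mathcal H=[n]$.
3. Compute an estimate $\tilde g=g+\mathcal A^*(\nabla F(t)-\nabla F(t_0))+e$, as described below.
4. For $i\in\mathcal H$, set $\bar t_i=t_i$ and $v^{l+1}_i=(c'-t)_i$. Edit $v^m_i$ for $1\le m\le l$ so that the pieces making up $c'-t$ vanish at $i$.
5. Define $\hat F$ implicitly by
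$$\hat F_i'(s)=F_i'(s)+\chi_i(s)\big(F_i'(t_i)+\bar\omega_i(s-t_i)-F_i'(s)\big).$$
 Here $\chi_i$ is $1$ within distance $\bar l\gamma\bar r_i$ of $t_i$, is $0$ beyond twice that distance, and is linear in between.
6. Call $(t_{j+1},\hat u)=\mathrm{Solve}\big(l+1,\hat F,t,c',\beta U^{1*}(\tilde g+y),\beta^{1+11j/J}\varphi\big)$.
7. Set $y_{j+1}=y+U^1\hat u-\beta U^2U^{2*}(\tilde g+y)$, and undo step 4.

Return $\hat t=c+A_lw_J$ and $\hat y=\sum_{j=1}^J\beta(1-\beta)^{J-j}y_j$.

Off $\mathcal H$ we have $|t_i-t_{0,i}|\le l\gamma\bar r_i$. On the support of $\chi_i$, the bracket in step 5 is $\tilde O(\gamma)\bar\omega_i|s-t_i|$ and its derivative is $\tilde O(\gamma)\bar\omega_i$. Hence (B1) and (B2) pass to the recursive call. Any single coordinate $t_i$ or value $F_i'(s)$ can be evaluated in time $\tilde O(d)$ by going through the ancestors of the call.

**The estimate in step 3.** Rows in $\mathcal H$ are evaluated exactly. By (B1), every other row has gradient difference $\bar\omega_i(t-t_0)_i$. We estimate the contribution of each piece $\Delta$ of $t-t_0$ separately. Put
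$$N=N(\rho_l),\qquad\sigma^2=\beta^{40}\varphi/N .$$
If $\Delta$ has level $m$, sample rows with rates
$$p_i=\bar\omega_i\big(B^{(l-m)/2}\Delta_i^2/\sigma^2+B^{-(l-m)/2}r_i^2N\big).\tag{7}$$
A sampled row outside $\mathcal H$ gets weight $1/(1-e^{-p_i})$ if $p_i<\Lambda$, and weight $1$ otherwise.

**Lemma 7 (Sampling error).** *If $G(t_0)\lesssim1$, then with high probability, for all $y\in Y_l$,*
$$|\langle e,y\rangle|\lesssim\beta^{18}\sqrt\varphi\,\big(W_{t_0}(\mathcal Ay)+\|y\|\big).$$

*Proof.* It suffices to treat one piece. With high probability all rows with $p_i\ge\Lambda$ are sampled. Then $\langle e,y\rangle=\zeta^\top\mathcal Ay$, where the $\zeta_i$ are independent and centered. By (7), $p_i\ge\bar\omega_i\Delta_i^2/\sigma^2$ and $p_i\ge\bar\omega_i|\Delta_i|r_i\sqrt N/\sigma$. Therefore
$$\operatorname{Var}\zeta_i\le\sigma^2\bar\omega_i,\qquad|\zeta_i|\lesssim\sigma/(r_i\sqrt N).$$

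Take $\tau,\pi$ for the pair $(1,\rho_l)$. Put $H=A_l^\top\operatorname{diag}(\pi+\bar\omega)A_l+\rho_lI$ and $u=H^{-1}A_l^\top\zeta$. By (4) and (S3), $a_{l,i}^\top H^{-1}a_{l,i}\lesssim\tau_i^2N$ and $\tau_i\lesssim Br_i$.

The sum $a_{l,i}^\top u$ has variance $\tilde O(\sigma^2\tau_i^2N)$, and its terms are $\tilde O(B\sigma\tau_i\sqrt N)$. In the $H$-norm, $u$ has second moment $\tilde O(B^2\sigma^2N)$, because $\sum_i\bar\omega_ir_i^2\lesssim1$. Its terms have $H$-norm $\tilde O(B\sigma)$. Bernstein's inequality, for scalars and for vectors, gives
$$|a_{l,i}^\top u|\lesssim B\sigma\sqrt N\,\tau_i\quad\text{for all }i,\qquad\|u\|_H\lesssim B\sigma\sqrt N .$$

For $w=B^{-l}y$,
$$\zeta^\top A_lw=u^\top Hw=\sum_i(\pi_i+\bar\omega_i)(a_{l,i}^\top u)(\mathcal Ay)_i+\rho_lu^\top w .$$
Finally, $(\pi_i+\bar\omega_i)\tau_i\lesssim h_i+B\bar\omega_ir_i\lesssim B\bar\omega_i\bar r_i$, and $B^2\sigma\sqrt N=\beta^{18}\sqrt\varphi$. $\square$

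### 5.5 Convergence

For a given problem, define
$$|\Delta|=\min\{\|y\|+\|\xi\|:\Delta=\mathcal Ay+\xi\},\qquad Z(s)=1+|s-t^*|^2 .$$
A call is *admissible with energy $\Phi$* if $\varphi\le\Phi\lesssim1$ and:

- **(A1)** $D(t_0,t^*)+\frac12\|y^*\|^2\le\Phi$, and $|t_0-t^*|+\operatorname{dist}(t_0,0)\lesssim1$.
- **(A2)** $D(s,t_0)\lesssim D(s,t^*)+B^2\sqrt\Phi\,Z(s)$ for all $s\in\mathbb R^n$.

The quantity $|t_0-t^*|^2$ is not charged to $\Phi$. This is what makes the energies summable.

**Lemma 8.** *Consider an admissible call with $\varphi\ge\beta^{12l}$. With high probability its output satisfies*
$$D(\hat t,t^*)+\|\hat y-y^*\|^2+\|\hat t-c-\mathcal A\hat y\|^2\le\beta^8\Phi,\tag{8}$$
$$D(s,\hat t)\le(1+\tilde O(\gamma))D(s,t^*)+\beta^4\sqrt\Phi\,Z(s)\qquad\text{for all }s.\tag{9}$$
*Moreover, put $\Psi_j=\beta^{11j/J}\Phi$. The recursive calls are admissible with energies $\Phi_j\ge\beta\Psi_j$ such that $\sum_j\Phi_j/\Psi_j\lesssim1$.*

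*Proof.* We use downward induction on $l$.

**The last level.** Take the pair $(\bar k,\bar k^2)$, so that $H_{\bar l}\lesssim\bar k^2M_{\bar l}$.

- Rows with $r_i\le\bar kh_i$ have $\pi_i\ge\beta/2$ by (S3). Over these rows, $\sum_i(\mathcal Ay)_i^2\lesssim\beta^{11}\|y\|^2$.
- The other rows have $\tau_i\le2Br_i$. By (4), they satisfy $|(\mathcal Ay)_i|\lesssim\beta^5r_i\|y\|$.

Suppose $G(s),G(t)\lesssim1$, and let $\omega_i^+$ be the maximum of $\omega_i$ between $s_i$ and $t_i$. Since $f_i'$ is monotone, regularity gives $\sum_i\omega_i^+r_i^2\lesssim1$. Thus $\sum_i\omega_i^+(\mathcal Ay)_i^2\lesssim\beta^{10}\|y\|^2$, and by Cauchy–Schwarz,
$$\|\mathcal A^*(\nabla F(s)-\nabla F(t))\|\lesssim\beta^5\operatorname{dist}(s,t).$$

By (6), $\|\hat y-y^*\|\lesssim\beta^5\sqrt\Phi$. The two row bounds then give $D(\hat t,t^*)\lesssim\beta^{20}\Phi$. So $\alpha=\nabla F(\hat t)-\nabla F(t^*)$ has $\|\alpha\|+\|\mathcal A^*\alpha\|\lesssim\beta^{10}\sqrt\Phi$. Since $D(s,\hat t)\le D(s,t^*)-\langle\alpha,s-\hat t\rangle$, both (8) and (9) follow.

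**Setup for one step.** Now let $l<\bar l$ and $V_j=D(t_j,t^*)+\frac12\|y_j-y^*\|^2$. We prove by induction on $j$ that
$$V_j\le\Psi_j,\qquad|t_j-t^*|\le|t_0-t^*|+3\sqrt\Phi .$$
Write $\Psi=\Psi_j$ and $W=W_{t_0}$. Lemma 6(5) and (A2) give $\sqrt\Phi\,W(s-t_0)\lesssim D(s,t^*)+B^2\Phi Z(s)$. Since $\Psi\ge\beta^{11}\Phi$,
$$\beta^{18}\sqrt\Phi\,W(s-t_0)\lesssim\gamma\big(D(s,t^*)+\Psi Z(s)\big).\tag{10}$$

**The exact step.** Let $(t^\circ,u_1^\circ)$ be the exact solution of the problem in step 6. Put
$$u^\circ=(u_1^\circ,-\beta U^{2*}(\tilde g+y)),\qquad y^\circ=y+Uu^\circ,$$
$$V^\circ=D(t^\circ,t^*)+\tfrac12\|y^\circ-y^*\|^2,\qquad\Theta=\Theta_j=D(t,t^\circ)+\tfrac12\|y^\circ-y\|^2,$$
$$\alpha=\nabla\hat F(t^\circ)-\nabla F(t^*),\qquad\zeta=\nabla\hat F(t^\circ)-\nabla F(t^\circ).$$

Combine (6) for the two problems with (3) and $\nabla\hat F(t)=\nabla F(t)$. This gives
$$u^\circ+\beta U^*(\mathcal A^*\alpha+e+y-y^*)=\mathcal E^*\big(\nabla\hat F(t^\circ)-\nabla\hat F(t)\big).$$
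The right side has norm $\tilde O(\gamma\sqrt\Theta)$. Applying $U$ and using (3), we get $\|u^\circ\|^2\lesssim\Theta$ and
$$\beta\mathcal A^*\alpha=-(y^\circ-y^*)+(1-\beta)(y-y^*)-\beta e+e',\qquad\|e'\|\lesssim\gamma\sqrt\Theta.\tag{11}$$
The definition of $c'$ gives
$$t^\circ-(1-\beta)t-\beta t^*=\beta\mathcal A(y^\circ-y^*)-\mathcal Eu^\circ.\tag{12}$$

The entry $\zeta_i$ vanishes unless $|t_i^\circ-t_i|\lesssim\gamma\bar r_i$, and $|\zeta_i|\lesssim\gamma\bar\omega_i|t_i^\circ-t_i|$. By Lemma 6(1), for all $s$,
$$|\langle\zeta,s-t^\circ\rangle|\lesssim\gamma\big(\Theta+D(s,t^\circ)\big).\tag{13}$$

Take the inner product of (12) with $\alpha$. On the left, use the three-point identity
$$\langle\alpha-\zeta,\,t^\circ-(1-\beta)t-\beta t^*\rangle=D(t^\circ,t^*)-(1-\beta)D(t,t^*)+(1-\beta)D(t,t^\circ)+\beta D(t^*,t^\circ).$$
On the right, use (11) and the corresponding Euclidean identity. We obtain
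$$V^\circ+(1-\beta)\Theta+\beta D(t^*,t^\circ)\le(1-\beta)V_j+\mathrm{Err},$$
where
$$\mathrm{Err}=\langle e'-\beta e,y^\circ-y^*\rangle-\langle\alpha,\mathcal Eu^\circ\rangle-\langle\zeta,t^\circ-(1-\beta)t-\beta t^*\rangle .$$

We have $\|\alpha\|^2\lesssim V^\circ+\Theta$ by Lemma 6(4), and $Z(t^\circ)\lesssim1+V^\circ+\Theta$ by (12). Bound the term with $e$ by Lemma 7, (12), and (10) at $s=t^\circ,t,t^*$. Bound the term with $\zeta$ by (13). Altogether,
$$\mathrm{Err}\lesssim\gamma\big(\Psi+V^\circ+\Theta+\beta D(t^*,t^\circ)\big).$$
Absorbing terms on the left yields
$$V^\circ+\Theta/2\le(1-\beta)V_j+\tilde O(\gamma)\Psi.\tag{14}$$
In particular, $V^\circ,\Theta\le2\Psi$.

**Comparing the two problems.** Let $|\cdot|'$ and $Z'$ refer to the recursive call. By (3), $|\cdot|'$ is within a constant factor of the norm defined by $\beta\mathcal A$. Hence $Z\lesssim Z'\lesssim B^2Z$ and $|\beta\Delta|'\lesssim|\Delta|$.

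For any $s$,
$$D(s,t^*)-D(s,t^\circ)-D(t^\circ,t^*)=\langle\alpha-\zeta,s-t^\circ\rangle.$$
Write $s-t^\circ=\beta\mathcal Ay'+\xi$ with $\|y'\|+\|\xi\|$ minimal. Then (11), Lemma 7, (10) and (13) give
$$|D(s,t^*)-D(s,t^\circ)-D(t^\circ,t^*)|\lesssim\sqrt\Psi\,|s-t^\circ|'+\gamma\big(D(s,t^*)+D(s,t^\circ)+\Psi Z(s)\big).\tag{15}$$
So $D(s,t^*)$ and $D(s,t^\circ)$ agree up to a factor $1+\tilde O(\gamma)$ and an additive term $\tilde O(B\sqrt\Psi)Z(s)$.

**The recursive call.** We add to the induction the claim that, for $j\ge1$,
$$D(s,t_j)\le(1+\tilde O(\gamma))D(s,t^*)+\tilde O\big(B\sqrt{\Psi_j}\big)Z(s).\tag{16}$$
Set $\Theta_{-1}=\Phi$. Let $\Phi_j$ be a sufficiently large $\tilde O(1)$ multiple of $\Theta_j+\Theta_{j-1}+\beta\Psi_j$. Then $\Phi_j\lesssim\Psi$.

Condition (A1) for the recursive call follows from the definition of $\Theta$, from (12), and from the triangle inequality for $\operatorname{dist}$. For $j\ge1$, condition (A2) follows from (15), (16) and $B\sqrt\Psi\le B^2\sqrt{\Phi_j}$. For $j=0$, it follows from (15), the present call's (A2), and $\Phi_0\ge\Phi$.

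The recursive call therefore satisfies (8) and (9). Its divergence is $(1\pm\tilde O(\gamma))D$. Combining its bound (9) with (15) proves (16) for $j+1$. Its bound (8) gives
$$D(t_{j+1},t^\circ)+\big(|t_{j+1}-t^\circ|'\big)^2+\|y_{j+1}-y^\circ\|^2\lesssim\beta^8\Psi .$$
Now (15) at $s=t_{j+1}$ shows that $V_{j+1}\le V^\circ+\tilde O(\gamma)\Psi$. With (14),
$$V_{j+1}+\Theta_j/2\le(1-\beta)V_j+\beta^2\Psi_j.\tag{17}$$
Also, by (3) and the recursive call's bound (8),
$$t_{j+1}=(1-\beta)t_j+\beta(c+\mathcal Ay_{j+1})+\xi_{j+1},\qquad\|\xi_{j+1}\|\le\beta\sqrt{\Psi_j}.\tag{18}$$
Since $\Psi_{j+1}\ge(1-\beta/2)\Psi_j$, (17) and (18) close the induction on $j$.

**Conclusion.** Divide (17) by $\Psi_{j+1}$ and sum. This gives $\sum_j\Theta_j/\Psi_j\lesssim1$, and hence $\sum_j\Phi_j/\Psi_j\lesssim1$.

Unrolling (18) shows that $\|\hat t-c-\mathcal A\hat y\|\lesssim\sqrt{\Psi_J}$. Likewise $\|\hat y-y^*\|\lesssim\sqrt{\Psi_J}$. The difference $\hat t-t_J$ has norm $\tilde O(e^{-\Lambda}(1+\|A\|))$, which is negligible because $\Phi\ge T^{-O(1)}$. Since $\Psi_J=\beta^{11}\Phi$, the bounds $V_J\le\Psi_J$ and (16) give (8) and (9). $\square$

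### 5.6 Runtime

**Lemma 9.** *An admissible call at level $0$ with $\varphi=1$ takes expected time $B^{O(1)}T$.*

*Proof.* There are $\tilde O(B^l)$ calls at level $l$. By Lemma 8, sums over these calls satisfy
$$\sum\Phi\lesssim1,\qquad\sum\Phi/\varphi\lesssim B^l.\tag{19}$$

We claim that every call at level $l\ge1$ satisfies
$$E_{t_0}(c-t_0)\lesssim\Phi,\qquad\sum_i\bar\omega_i(\kappa_i^m)^2\lesssim\beta^{l-m-1}\Phi.\tag{20}$$
The first bound also holds at level $0$, since there $E_0\le G(0)\lesssim1\le\Phi$.

For $j=0$, we have $c'-t=\beta(c-t_0)$. For $j\ge1$, (18) gives $c'-t=(1-\beta)(t_j-t_{j-1})-\xi_j$, so $E_t(c'-t)\lesssim\Theta_{j-1}+\beta\Psi_j$. In both cases $E_t(c'-t)\lesssim\Phi_j$.

The old pieces are multiplied by $\beta(1-\beta)^j$, whose square is at most $\beta\Phi_j/\Phi$. They are set to zero wherever a weight changes. The new piece vanishes on $\mathcal H$, and off $\mathcal H$ it equals $c'-t$ minus the old pieces. This proves (20).

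We now count three kinds of work.

*Exceptional rows.* An entry larger than $\gamma\bar r_i$ contributes at least $\gamma^2/\tilde O(n)$ to $E_{t_0}$, by (S1). The own part of $t-t_0$ has $E_{t_0}\lesssim\Phi$. On the rows where that part is small, $\omega_i(t_i)\asymp\bar\omega_i$, so the own part of $c'-t$ obeys the same bound there. Thus $|\mathcal H|\lesssim n\Phi/\gamma^2$.

To find $\mathcal H$, apply Lemma 2 to each own part $\Delta$ with rates $\tilde O(n/\gamma^2)\bar\omega_i\Delta_i^2$. With high probability the output contains $\mathcal H$, and its expected size is $\tilde O(n\Phi/\gamma^2)$. Each such row costs $\tilde O(d)$. By (19), the total is $B^{O(1)}nd$.

*Sampling.* By (7) and (20), a piece of level $m$ yields $B^{O(1)}(\Phi/\varphi)N(\rho_l)B^{-(l-m)/2}$ samples outside $\mathcal H$ in expectation. Each costs $\tilde O(d_m)$. The product is $B^{O(1)}(\Phi/\varphi)T/B^l$, which sums to $B^{O(1)}T$ by (19). The fixed costs of all queries total $B^{O(1)}\bar k\sqrt T\le B^{O(1)}T$.

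*Linear maps.* By Lemma 3, these cost $B^{O(1)}T/B^l$ per call at level $l$. $\square$

### 5.7 The complete method

**Algorithm 2: One phase**

1. Estimate the scales (4). *Mark* rows so that each marked row has $\tau_i>r_i+\mu h_i$ for some pair, and each unmarked row has $\tau_i=O(r_i+\mu h_i)$ for all pairs.
2. Put $\theta_i=Kr_ih_i$ for marked rows and $\theta_i=\eta/n$ for the others. Construct $f$ and $m$ by Lemma 5.
3. Compute $(\hat t,\hat y)=\mathrm{Solve}\big(0,f,0,\,Ax-b,\,M_0^{-1}(A^\top(m+\phi'(b))+x),\,1\big)$.
4. Replace $x$ by $x+\hat y$ and $b$ by $b+\hat t$. Replace $(r_i,h_i)$ by the pair that Lemma 5(2) gives at $\hat t_i$.
5. Change units: replace $P(w)$ by $4P(w/2)$, and double $x,b,r,h$.

Step 5 leaves $A$ and the smoothness of the losses unchanged.

*Proof of Theorem 1.* We show that validity holds initially and is preserved.

**Initialization.** Take $x=0$ and $b=0$. Choose units in which $\|\nabla P(0)\|=\eta/(1+\|A\|_F)$; this number bounds $\|w^\star\|$. For each pair, let $\tilde\tau$ be a constant-factor overestimate of the value that (4) gives with $\pi\equiv1$. Put
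$$r_i^2=\eta/n+\sum_{(\mu,\rho)}\tilde\tau_i^2/\mu,\qquad h_i=2r_i .$$
Then $\pi\equiv1$ at the solution of (4), $\tau_i\le\mu h_i$, and $\sum_ir_i^2\le\eta+\tilde O(\nu)$. So the state is valid.

**The call is admissible.** Put $I=\sum_iI_i$, $c=Ax-b$ and $\tilde u=(1-\sqrt\eta)u^\star$. Since $\nabla P(w^\star)=0$, the objective of the call equals, up to a constant,
$$Q(y)=I(c+Ay)-y^\top u^\star+\tfrac12y^\top M_0y .$$
By Lemma 5(1), the $\tilde O(1)$-smooth function $I$ is within $\tilde O(1)$ of its infimum at $0$ and at $\tilde z$. Also $c+A\tilde u=\tilde z+\sqrt\eta\,c$, and $\|u^\star\|_{M_0}=O(1)$ by Lemma 4(3). Hence $Q(0)$ and $Q(\tilde u)$ are within $\tilde O(1)$ of $\min Q$.

We have $Q(y)-\min Q=D(c+Ay,t^*)+\frac12\|y-y^*\|^2$. Using smoothness again,
$$D(0,t^*)+D(\tilde z,t^*)+\|y^*\|^2+Z(\tilde z)+\|\nabla I(t^*)\|^2\lesssim1 .$$
This gives (A1) for some $1\le\Phi\lesssim1$. Condition (A2) follows from $D(s,0)=f(s)\lesssim1+D(s,t^*)$, by Lemma 6.

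**(S1) and (S2) are preserved.** Since $\sum_ih_i|\hat t_i|\lesssim G(\hat t)\lesssim1$, we have $|\hat t_i|\le T^2r_i$. So Lemma 5(2) applies, and it gives (S1).

By (8) and (9),
$$\langle\nabla I(\hat t)-\nabla I(t^*),\hat t-\tilde z\rangle=D(\tilde z,\hat t)-D(\tilde z,t^*)+D(\hat t,t^*)\le\tilde O(\gamma).$$
Moreover, $A^\top\nabla I(t^*)=u^\star-M_0y^*$, and $\hat t-\tilde z$ is within $O(\beta)$ of $A(\hat y-\tilde u)$. Therefore
$$\langle\nabla I(\hat t),\hat t-\tilde z\rangle\le(u^\star-M_0\hat y)^\top(\hat y-\tilde u)+\tilde O(\beta)\le-\tfrac12\|\hat y-u^\star\|_2^2+O(\eta).$$
The last step uses $M_0=(1\pm\gamma)(I+A^\top\Xi A)$ and Lemma 4(3).

By Lemma 4(2) and the choice of $\nu$, we have $\sum_i\theta_i\le2\eta$. Summing (5) shows that, after step 4, the first quantity in (S2) is $O(\sqrt\eta)\le1/4$. By (8), the second is $\tilde O(\beta^4)$. Thus (S2) holds after step 5.

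**(S3) is preserved.** In one phase, $r_i$ and $h_i$ shrink by a factor of at most $2/\eta$. By Lemma 4(1), the ratio $\tau_i/(r_i+\mu h_i)$ grows by a factor of at most $(2/\eta)^2$. This ratio is $O(1)$ initially and whenever row $i$ is unmarked.

Each phase in which row $i$ is marked multiplies $r_ih_i$ by at least $K$. This product stays in $[\eta/n,1]$, so the row is marked in at most $\log_K(n/\eta)$ consecutive phases. The ratio is therefore always $O(n^{O(1/\log K)})$, which is at most $B$ when $K=K(q)$ is large enough.

The same shrinkage bound, together with $r_ih_i\le1$, keeps $\log(r_i/h_i)\lesssim1$ for $O(\Lambda)$ phases.

**Accuracy and cost.** In the original units, each phase halves the bound on $\|x-w^\star\|$ given by (S2). After $O(\Lambda)$ phases,
$$\|\nabla P(x)\|^2\le\epsilon\,\|\nabla P(0)\|^2/(1+\|A\|_F^2).$$
This implies the claimed accuracy, and it can be checked in time $O(nd)$. By Lemmas 3, 4 and 9 and Markov's inequality, the whole run succeeds in time $B^{O(1)}T$ with probability at least $9/10$.

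If $T$ is unknown, we double a guess, stop each run at its time bound, and return the first point that passes the check. $\square$

## Appendix A: Omitted Proofs

**Proof of Lemma 1.** Set $X_0=X$ and $X_{j+1}=R_jX_jS_j^\top$. Here $R_j$ and $S_j$ are constant-accuracy sketches for the ridge $\rho B^{2(j+1)}$, so both dimensions of $X_{j+1}$ are $\tilde O(N(\rho B^{2(j+1)}))$. Stop at the first $j\ge1$ whose ridge is at least $\bar k^2$. Invert that system explicitly, in time $\tilde O(\bar k^3)$.

At stage $j$, precondition with $(R_jX_j)^\top R_jX_j+\rho B^{2(j+1)}I$. The relative condition number is $O(B^2)$, so Chebyshev iteration takes $\tilde O(B)$ steps. The Woodbury identity reduces the preconditioner to a system in $R_jX_j(R_jX_j)^\top+\rho B^{2(j+1)}I$. This matrix is within a constant factor of $X_{j+1}X_{j+1}^\top+\rho B^{2(j+1)}I$. By Woodbury again, $\tilde O(1)$ solves at stage $j+1$ suffice.

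Each solver is a fixed symmetric linear operator. Woodbury amplifies its error by at most $e^{O(\Lambda)}$, so it remains a valid preconditioner. Stage $j\ge1$ costs $\tilde O(B^{j+1})N(\rho B^{2j})^2\le B^{O(1)}N(\rho)^2$ in total. $\square$

**Proof of Lemma 2.** Give each row a Gaussian vector $g_i$ of dimension $\tilde O(1)$. Build a balanced binary tree on the rows. At each node store $\sum_i\sqrt{\bar\omega_i}\,g_iX_i^\top$ and $\sum_i\bar\omega_ir_i^2$, summed over its leaves. From these we can estimate the total rate of the node within $1\pm1/\Lambda$, in time $\tilde O(m)$.

Descending the tree according to the estimates proposes row $i$ with a known probability $\varpi_i=\Theta(p_i/\sum_jp_j)$. Run a Poisson clock whose rate $R$ is a large constant times the root estimate. At each tick, propose a row and accept it with probability $p_i/(R\varpi_i)=\Omega(1)$. Output each accepted row, remove it temporarily, and update $R$. Stop at time $1$ and restore the removed rows.

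While the estimates are correct, each row is accepted at exactly its rate $p_i$, independently of the others and of the Gaussians. We may therefore couple the run to an ideal sampler whose transcript is independent of the Gaussians. A union bound over that transcript shows that all estimates are correct with high probability. $\square$

**Proof of Lemma 5.** Drop the index $i$, and let $\iota=\eta\min\{r,h\}/16$.

*Boxes.* For $t\in\iota\mathbb Z$, let $s=s(t)$ be the least multiple of $\iota$ such that
$$s\ge\eta(r+|t|),\qquad s\,(o+\eta h/4)\ge\theta,\qquad\text{where }o=\psi(t+s)-\psi(t-s).$$
It can be found by binary search. Put $m(t)=\frac12(\psi(t+s)+\psi(t-s))$.

If $s$ is feasible at $t$, then $s+|t-t'|$ is feasible at $t'$. So $s(\cdot)$ is $1$-Lipschitz, and $m(\cdot)$ is nondecreasing and $1$-Lipschitz. By minimality, one of the following holds.

- (I) $s\le2\eta(r+|t|)$.
- (II) $s(o+\eta h/4)\le4\theta$. In this case $o\le4Kh/\eta$ and $s\le16Kr/\eta$.

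The number $m_i$ of the lemma is $m(0)$. In either case $|m(0)|\le4Kh/\eta$.

*The function $f$.* We describe $t\ge0$; the other side is symmetric. Choose lattice knots $0=t_0<t_1<\cdots$ with gaps in $[\eta/4,\eta/2]\cdot(r+t_j)$, ending in $[T^2r,2T^2r]$. Set $p(t_j)=m(t_j)-m(0)$. On each cell, interpolate $\log(h+p)$ with the profile $3x^2-2x^3$, $x\in[0,1]$. Define
$$f'(t)=p(t)+\frac\eta4\,\frac{ht}{r+t}+\frac{\eta^2}{K\Lambda}\,(h+p(t))\log(1+t/r),$$
and continue with constant $f''$ beyond the last knot.

We have
$$0\le p'\lesssim\frac{h+p}{r+t},\qquad|p''|\lesssim\frac{h+p}{(r+t)^2},\qquad h+p=O(r+t).$$
Also $p'$ vanishes at the knots. Differentiating shows that $f$ is regular. The last term of $f'$ supplies the lower bound on $f''$.

Given $0\le t\le T^2r$, let $\hat t$ be the largest lattice point in its cell with $m(\hat t)-m(0)\le p(t)$. From now on $s,o,m$ denote values at $\hat t$. Then $|t-\hat t|\le s/2$, and $m(0)+f'(t)=m+e$, where $e$ has the sign of $t$ and
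$$\frac\eta4\,\frac{h|t|}{r+|t|}\le|e|\le\eta h+\frac{\eta^2}K\big(|m|+|m(0)|\big).\tag{21}$$

*Part (1).* By symmetry assume $z\ge0$. Put $X_0=r+z$ and $Y_0=h+\psi(z)$, so that $\Gamma=X_0Y_0$.

Let $0\le t\le\tilde z$. In case (I), $[\hat t-s,\hat t+s]\subseteq[-r,\max\{r,z\}]$. In case (II), $|m-\psi(t)|\le4Kh/\eta$. Therefore
$$|m|=O(K/\eta)\,Y_0,\qquad|e|=O(\eta)\,Y_0\qquad(0\le t\le\tilde z).\tag{22}$$
This gives $I(\tilde z)\lesssim\Gamma$.

When $|t|$ is a sufficiently large multiple of $KX_0/\eta$, the interval $[\hat t-s,\hat t+s]$ lies on the same side of $z$ as $t$. Then $I'(t)=m+e-\psi(z)$ has the sign of $t$. So the convex function $I$ is minimized at some $|t|\lesssim X_0$. Since $|I'(0)|\lesssim Y_0$, we get $-\inf I\lesssim\Gamma$.

*Part (2).* Take $r'=s/2$ and $h'=o+\eta h/4$. All claims except (5) follow from the definition of $s$, together with $o\le2s$ and $h\le8r$.

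Put $X=r'+|t-z|$ and $Y=h'+|\psi(t)-\psi(z)|$. We first show that
$$XY\le8(m-\psi(z))(t-z)+10sh'+\tfrac\eta2h|t-z|.\tag{23}$$
If $|z-\hat t|\le s$, then $XY\le4sh'$ and $(m-\psi(z))(t-z)\ge-\frac34sh'$. Otherwise this product is nonnegative and $|m-\psi(z)|\ge o/2$. Then $X\le2|t-z|$ and $Y\le\eta h/4+4|m-\psi(z)|$. This proves (23).

By (I) and (II),
$$sh'\le4\theta+2\eta(X_0+X)h'.$$
By (21) for $t\notin(0,\tilde z)$, and by (22) otherwise,
$$e\,(t-\tilde z)\ge\tfrac\eta4h|t|-O(\eta)\Gamma .$$
Substituting both bounds into (23) gives
$$XY\le8I'(t)(t-\tilde z)+40\theta+20\eta XY+O(\eta)\Gamma+R,$$
where
$$R=20\eta X_0h'-8\sqrt\eta\,z\,(m-\psi(z)).$$

It remains to bound $R$. If $X_0\le\eta^{-1/4}X$, then $R=O(\eta^{1/4})XY$, because $h'$ and $|m-\psi(z)|$ are at most $Y$.

Otherwise, $[\hat t-s,\hat t+s]$ lies within $3X\le X_0/3$ of $z$. Its left end is then at least $-r$, so $m\ge o/2-h$. If $z<r/2$, the interval lies in $[-r,r]$ and $o\le h$. Hence $X_0o\le3zo+\Gamma$ for every $z$, and
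$$R\le(60\eta-4\sqrt\eta)\,zo+O(\sqrt\eta)\Gamma\le O(\sqrt\eta)\Gamma .$$
For small $\eta$, the multiples of $XY$ on the right total at most $XY/2$. This proves (5). $\square$
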